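# Sharp Comparison of the S-Iteration Process of Halpern-Type with Halpern's Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the S-iteration process of Halpern-type with Halpern's iteration for the same nonexpansive mapping $S$ and the same anchor. We take anchor weights $\alpha_n=(n+1)^{-\theta}$, $0<\theta\le 2/3$, and a constant averaging parameter. Let $b$ be the order of convergence of the S-iterates, and $a$ that of the images under $S$ of the Halpern iterates, both measured in powers of $\alpha_n$. In Hilbert spaces, either $a=b<1/2$, or $a,b\ge1/2$ and $a-1/2\le b\le a+1$, and every such pair occurs in $\mathbb R^5$. An analogous description holds in $q$-uniformly smooth Banach spaces and is sharp in $\ell_q^5$. For constant parameters and matched anchor weights, we also compute the worst-case distance between the two limits in every Banach space of dimension at least two. It tends to zero with the anchor weight exactly when the space is uniformly smooth.

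*2020 Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 47J20, 46B20.

*Keywords.* Nonexpansive mapping; S-iteration process; Halpern iteration process; Order of convergence; Modulus of smoothness; Variational inequality.

## 1. Introduction

Anchoring is one of the oldest ways to obtain norm convergence to a fixed point of a nonexpansive mapping, and it underlies many algorithms for variational inequalities. Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $S:C\to C$ be nonexpansive, and let $u\in C$. In 1967, Halpern [1] studied the process

$$h_{n+1}=\alpha_nu+(1-\alpha_n)Sh_n. \tag{1}$$

In 2010, Xu [2] considered a variant with the anchor inside the mapping:

$$z_{n+1}=S(\alpha_nu+(1-\alpha_n)z_n). \tag{2}$$

Leuştean and Nicolae [3] observed that (2) is the recursion satisfied by $z_n=Sh_n$.

Now let $X$ be a Hilbert space, $A$ an inverse strongly monotone mapping and $f$ a contraction. To find a fixed point of $S$ that solves the variational inequality $VI(C,A)$, Chen, Zhang and Fan [4] used the viscosity scheme

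$$h_{n+1}=\alpha_nf(h_n)+(1-\alpha_n)SP_C(h_n-s_nAh_n). \tag{3}$$

In 2011, Sahu [5] combined (1) with the S-iteration of Agarwal, O'Regan and Sahu [6]. This gave the *S-iteration process of Halpern-type*,

$$\begin{cases}x_{n+1}=\beta_nSx_n+(1-\beta_n)Sy_n,\\ y_n=\alpha_nu+(1-\alpha_n)x_n.\end{cases} \tag{4}$$

In 2019, Sahu, Kumar and Wen [7] extended (4) to two variational inequalities and proved strong convergence of

$$\begin{cases}x_{n+1}=\beta_nSP_C(x_n-s_nAx_n)+(1-\beta_n)SP_C(y_n-t_nBy_n),\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n.\end{cases} \tag{5}$$

They also tested the case $B=A$, $t_n=s_n$, with $\alpha_n=(n+1)^{-1/2}$ and $\beta_n=1/3$. In [7, Table 3] its error decays geometrically, while the error of (3) decays like $\alpha_n$. This suggests the following question.

*For one and the same mapping, how much faster or slower than Halpern's iteration can the S-iteration process of Halpern-type be?*

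The results we know of do not decide this. The $O(1/n)$ bounds of Sabach and Shtern [8] and Lieder [9] concern residuals rather than distances to the limit. Barros, Behling, Guigues and Santos [10] bound the error of (1) by powers of $\alpha_n$ under Hölder error bounds. However, upper bounds for two processes do not show which one is faster, as Zălinescu [11] has stressed. The closest work is [3] and the reduction between the modified Halpern and Tikhonov–Mann iterations by Cheval, Kohlenbach and Leuştean [12]. Both rest on exact identities between iterates. The process (4) evaluates $S$ at two different points, and we shall see that it can converge at a different order from (1), or to a different point.

The purpose of this paper is to answer the question for $\alpha_n=(n+1)^{-\theta}$, $0<\theta\le2/3$, and constant $\beta_n$. This range contains the parameters used in [7]. Theorem 3.1 describes all pairs of orders of (2) and (4) that occur in $q$-uniformly smooth spaces. In Hilbert spaces, (4) gains at most one power of $\alpha_n$ over (2) and loses at most half a power. It does neither if one of the orders is below $1/2$, and there are no further restrictions. Theorem 3.3 treats constant parameters in an arbitrary Banach space and expresses the worst-case distance between the two limits exactly through a modulus of smoothness. Section 4 applies these results to (3) and (5).

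## 2. Preliminaries

We write $r_+=\max\{r,0\}$. The notation $e_n\asymp e'_n$ means that $e_n=O(e_n')$ and $e'_n=O(e_n)$. The modulus of smoothness of $X$ is

$$\rho_X(\tau)=\sup\Big\{\tfrac12\big(\|e+\tau v\|+\|e-\tau v\|\big)-1:\ \|e\|=\|v\|=1\Big\}.$$

The function $\rho_X(\tau)/\tau$ is nondecreasing. If $\dim X\ge2$, then $\rho_X(\tau)>0$ for $\tau>0$ [13]. The space $X$ is called

(i) *uniformly smooth* if $\rho_X(\tau)/\tau\to0$ as $\tau\to0^+$;

(ii) *$q$-uniformly smooth*, where $1<q\le2$, if $\rho_X(\tau)=O(\tau^q)$ as $\tau\to0^+$.

Hilbert spaces are $2$-uniformly smooth. The space $\ell_q^d$, that is, $\mathbb R^d$ with the $q$-norm, is $q$-uniformly smooth.

**Lemma 2.1.** ([14]) *If $X$ is $q$-uniformly smooth, there is $K>0$ such that*
$$\beta\|x\|^q+(1-\beta)\|y\|^q\le\|\beta x+(1-\beta)y\|^q+K\|x-y\|^q$$
*for all $x,y\in X$ and $\beta\in[0,1]$.*

Indeed, [14] gives $\|m+h\|^q\le\|m\|^q+q\langle h,J_qm\rangle+K\|h\|^q$, where $J_q$ is the generalized duality mapping. Apply this with $m=\beta x+(1-\beta)y$ and $h=x-m$, $h=y-m$, and take the weighted mean.

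**Lemma 2.2.** ([15]) *Let $X$ be uniformly smooth, let $S:C\to C$ be nonexpansive with $Fix(S)\ne\emptyset$, and let $u\in C$. The solution of $w(t)=tu+(1-t)Sw(t)$ converges strongly as $t\to0^+$ to a point $Q(u)\in Fix(S)$. In a Hilbert space, $Q(u)=P_{Fix(S)}(u)$.*

**Lemma 2.3.** ([16]) *Let $e_n,\varepsilon_n\ge0$ and $e_{n+1}\le(1-\lambda_n)e_n+\varepsilon_n$, where $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$. If $\varepsilon_n=o(\lambda_n)$ or $\sum\varepsilon_n<\infty$, then $e_n\to0$.*

The next lemma is a form of Chung's lemma [17].

**Lemma 2.4.** *Let $\alpha_n=(n+1)^{-\theta}$ with $0<\theta<1$, and let $c>0$, $\mu\ge0$. If $e_n\ge0$ and $e_{n+1}\le(1-c\alpha_n)e_n+O(\alpha_n^{1+\mu})$ for large $n$, then $e_n=O(\alpha_n^\mu)$.*

*Proof.* Since $(\alpha_{n+1}/\alpha_n)^\mu=1-O(1/n)$, for large $n$ we have
$$(1-c\alpha_n/2)\alpha_n^\mu\le\alpha_{n+1}^\mu. \tag{6}$$
For sufficiently large $L$, the bound $e_n\le L\alpha_n^\mu$ therefore propagates by induction. □

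For $\beta\in(0,1)$ we use a weighted modulus of smoothness,
$$\rho_{X,\beta}(\tau)=\sup\big\{\beta\|e+(1-\beta)\tau v\|+(1-\beta)\|e-\beta\tau v\|-1:\ \|e\|=\|v\|=1\big\}.$$
It is convex in $\tau$, vanishes at $0$ and tends to infinity.

**Lemma 2.5.** *With $\beta_*=\min\{\beta,1-\beta\}$,*
$$2\beta_*\rho_X(\beta_*\tau)\le\rho_{X,\beta}(\tau)\le2\beta(1-\beta)\rho_X(\tau).$$

*Proof.* Let $j$ be a norming functional of $e$, and put $N(s)=\|e+sv\|-1-sj(v)$. Then $N$ is convex and nonnegative, and $N(0)=0$. The expression defining $\rho_{X,\beta}$ equals $\beta N((1-\beta)\tau)+(1-\beta)N(-\beta\tau)$. This lies between $\beta_*[N(\beta_*\tau)+N(-\beta_*\tau)]$ and $\beta(1-\beta)[N(\tau)+N(-\tau)]$. Take suprema over $e$ and $v$. □

Finally, the mean value theorem for $r\mapsto r^{1/q}$ gives
$$(\xi^q+g^q)^{1/q}-\xi\ge\frac{g^q}{q(\xi+g)^{q-1}}\quad\text{for all }\xi\ge0,\ g>0. \tag{7}$$

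## 3. Main results

We consider the following condition on the parameters:

**(P)** $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le2/3$, and $\beta_n=\beta\in(0,1)$ for all $n\in\mathbb N$.

We put $\gamma_n=(1-\beta_n)\alpha_n$. The *order* of a bounded nonnegative sequence is
$$\operatorname{ord}(e_n)=\sup\{\mu\ge0:\ e_n=O(\alpha_n^\mu)\}\in[0,\infty].$$
For $1<q\le2$, put $\sigma=1-1/q$ and
$$\mathcal R_q=\{(c,c):0\le c<\sigma\}\ \cup\ \{(a,b)\in[\sigma,\infty)^2:\ a-\tfrac1q\le b\le a+1\}\ \cup\ \{(\infty,\infty)\}.$$

Every step of (4) ends by averaging values of $S$. We therefore compare it first with $z_n=Sh_n$, and return to $h_n$ in Corollary 4.1.

**Theorem 3.1.** *Assume (P) and let $1<q\le2$.*

(i) *Let $C$ be a nonempty closed convex subset of a $q$-uniformly smooth Banach space, let $S:C\to C$ be nonexpansive with $Fix(S)\ne\emptyset$, and let $u,h_1,x_1\in C$. Let $\{h_n\}$ and $\{x_n\}$ be generated by (1) and (4), and put $z_n=Sh_n$. Then $\{z_n\}$ and $\{x_n\}$ converge strongly to $p=Q(u)$, and the orders*
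$$a=\operatorname{ord}\|z_n-p\|,\qquad b=\operatorname{ord}\|x_n-p\|$$
*satisfy $(a,b)\in\mathcal R_q$.*

(ii) *Every point of $\mathcal R_q$ arises in this way in $\ell_q^5$, with $u\ne p$.*

*Proof.* Steps 1–4 prove (i), and Steps 5–7 prove (ii).

For $0<\lambda\le1$, let $\{z_n^\lambda\}$ be generated by (2) with weights $\lambda\alpha_n$ and initial point $z_1$. Thus $z_n^1=z_n$. Put $\zeta(t)=Sw(t)$, so that $\zeta(t)=S(tu+(1-t)\zeta(t))$. By Lemma 2.2, $\zeta(t)\to p$. All the iterates and all the points $\zeta(t)$ lie in a closed ball about $p$ containing $u$, $x_1$ and $z_1$. Let $M$ be the diameter of this ball.

**Step 1.** *For each $\lambda$, we have $z_n^\lambda\to p$, and $\min\{\operatorname{ord}\|z_n^\lambda-p\|,\sigma\}$ equals*
$$c_0:=\sup\{\mu\in[0,\sigma]:\ \|\zeta(t)-p\|=O(t^\mu)\text{ as }t\to0^+\}.$$

We follow Halpern's idea of tracking the path. Nonexpansiveness gives
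$$\|\zeta(t)-\zeta(t')\|\le(1-t)\|\zeta(t)-\zeta(t')\|+M|t-t'|,$$
so $\|\zeta(t)-\zeta(t')\|\le M|t-t'|/t$. Since $1/\theta\ge3/2\ge1+\sigma$, it follows that
$$\|\zeta(t')-\zeta(\lambda\alpha_n)\|\le\frac M{n+1}\le M\alpha_n^{1+\sigma}\quad\text{for }t'\in[\lambda\alpha_{n+1},\lambda\alpha_n]. \tag{8}$$
Hence $e_n=\|z_n^\lambda-\zeta(\lambda\alpha_n)\|$ satisfies $e_{n+1}\le(1-\lambda\alpha_n)e_n+M\alpha_n^{1+\sigma}$. Lemma 2.4 gives $e_n=O(\alpha_n^\sigma)$. Together with (8), this proves the claim.

**Step 2.** *$x_n\to p$ and $\min\{a,\sigma\}=\min\{b,\sigma\}=c_0$.*

Put $e_n=\|x_n-z_n^{1-\beta}\|$ and $w_n=\gamma_nu+(1-\gamma_n)z_n^{1-\beta}$. Then $z_{n+1}^{1-\beta}=Sw_n$ and
$$\beta(x_n-w_n)+(1-\beta)(y_n-w_n)=(1-\gamma_n)(x_n-z_n^{1-\beta}).$$
By convexity, nonexpansiveness and Lemma 2.1,
$$e_{n+1}^q\le\beta\|x_n-w_n\|^q+(1-\beta)\|y_n-w_n\|^q\le(1-\gamma_n)e_n^q+KM^q\alpha_n^q.$$
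Lemma 2.4 gives $e_n^q=O(\alpha_n^{q-1})$, that is, $e_n=O(\alpha_n^\sigma)$. Now apply Step 1 with $\lambda=1-\beta$ and with $\lambda=1$.

**Step 3.** *If $\|z_n-p\|=O(\alpha_n^\mu)$ with $\mu>1/q$, then $\|x_n-p\|=O(\alpha_n^{\mu-1/q})$. Hence $b\ge a-1/q$.*

We compare the unanchored branch of (4) with $p$ and the anchored branch with $z_n$. Put
$$\hat z_n=\beta p+(1-\beta)z_n,\qquad D_n=\|x_n-\hat z_n\|^q.$$
We have
$$x_{n+1}-\hat z_{n+1}=\beta(Sx_n-p)+(1-\beta)(Sy_n-z_{n+1})$$
and $\|Sy_n-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|$. Lemma 2.1 therefore yields
$$\begin{aligned}D_{n+1}&\le\beta\|x_n-p\|^q+(1-\beta)\|x_n-z_n\|^q-\gamma_n\|x_n-z_n\|^q\\&\le D_n+K\|z_n-p\|^q-\gamma_n\|x_n-z_n\|^q.\end{aligned}$$
Since $x_n-\hat z_n=(x_n-z_n)+\beta(z_n-p)$ and $q\le2$, we also have $D_n\le2\|x_n-z_n\|^q+2\|z_n-p\|^q$. Consequently,
$$D_{n+1}\le(1-\gamma_n/2)D_n+(K+1)\|z_n-p\|^q.$$
Lemma 2.4 gives $D_n=O(\alpha_n^{\mu q-1})$. The claim follows from $\|x_n-p\|\le D_n^{1/q}+\|z_n-p\|$.

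**Step 4.** *$a\ge b-1$.*

Put $\omega(t)=\|S(p+t(u-p))-p\|$. From (4),
$$\omega(\alpha_n)\le\|Sy_n-p\|+\|x_n-p\|\le\frac{\|x_{n+1}-p\|+\|x_n-p\|}{1-\beta}. \tag{9}$$
From (2),
$$\big|\,\|z_{n+1}-p\|-\omega(\alpha_n)\big|\le(1-\alpha_n)\|z_n-p\|. \tag{10}$$
If $\|x_n-p\|=O(\alpha_n^\mu)$ with $\mu>1$, then (9), (10) and Lemma 2.4 give $\|z_n-p\|=O(\alpha_n^{\mu-1})$. This proves the claim. Steps 2–4 show that $(a,b)\in\mathcal R_q$.

In the remaining steps we take $x_1=h_1=0$, and each mapping fixes $0$.

**Step 5.** *For every $r\ge1$, the pair $(r,r-1/q)$ occurs in $\ell_q^3$.*

Let $C=[0,\infty)\times[0,1]^2$, $u=(0,0,1)$ and $\varphi(t)=t^r/r$. Define
$$S(s,v,t)=\Big(\big(s^q+g(v,t)^q\big)^{1/q},\ \tfrac14\varphi(t),\ 0\Big),\qquad g(v,t)=\tfrac14(v-\varphi(t))_+. \tag{11}$$
For two points of $C$, let $\Delta$ denote differences, and put $m=\max\{|\Delta v|,|\Delta t|\}$. Then $|\Delta g|\le m/2$ and $|\Delta\varphi|\le m$. Hence
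$$\|\Delta S\|^q\le|\Delta s|^q+(m/2)^q+(m/4)^q\le|\Delta s|^q+m^q,$$
so $S$ is nonexpansive.

For $n\ge2$ we have $z_n=(s_n,\frac14\varphi(\alpha_{n-1}),0)$ for some $s_n\ge0$. For large $n$,
$$\tfrac14(1-\alpha_n)\varphi(\alpha_{n-1})\le\varphi(\alpha_n),$$
so $g$ vanishes at the point where (2) evaluates $S$. Then $s_{n+1}=(1-\alpha_n)s_n$, and $\{s_n\}$ has infinite order by Lemma 2.4. Thus $p=0$, $\|z_n\|\asymp\alpha_n^r$ and $a=r$.

Similarly, $x_n=(\xi_n,v_n,0)$ with $v_n=\frac14(1-\beta)\varphi(\alpha_{n-1})$ for $n\ge2$. Here the unanchored branch does activate $g$, since $g_n:=g(v_n,0)\asymp\alpha_n^r$. We have $\xi_{n+1}\ge F_n(\xi_n)$, where
$$F_n(\xi)=\beta(\xi^q+g_n^q)^{1/q}+(1-\beta)(1-\alpha_n)\xi$$
is increasing in $\xi\ge0$. Let $m_n=\varepsilon\alpha_n^{r-1/q}$ with $0<\varepsilon\le1$. By (7),
$$F_n(m_n)-m_n\ge\frac{\beta g_n^q}{q(m_n+g_n)^{q-1}}-\gamma_nm_n\ge(c_1-\varepsilon)\alpha_n^{r+\sigma},$$
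where $c_1>0$ does not depend on $\varepsilon$ or on $n\ge2$. Since $\xi_3>0$, we can choose $\varepsilon\le c_1$ with $\xi_3\ge m_3$. As $\{m_n\}$ decreases, induction gives $\xi_n\ge m_n$ for all $n\ge3$. Hence $b\le r-1/q$, and Step 3 gives equality.

**Step 6.** *For every $r\ge\sigma$, the pair $(r,r+1)$ occurs in $\ell_q^2$.*

Put $\tau_1=1/4$ and $\tau_{k+1}=\tau_k^{1+1/r}/4$, and let
$$R_k=\frac\beta8\tau_k^r,\qquad\delta_k=\tau_kR_k,\qquad I_k=(\tau_k,4\tau_k).$$
The intervals $I_k$ are pairwise disjoint, the sequences $\{R_k\}$ and $\{\delta_k\}$ decrease, and $R_{k+1}\le\delta_k$. As in McShane's extension formula [18], define
$$G_k(s,t)=R_k-\operatorname{dist}\big((s,t),\ \{R_k-\delta_k\}\times[2\tau_k,3\tau_k]\big),\qquad G=\max\{0,\sup_kG_k\}.$$
The function $G$ is $1$-Lipschitz and takes values in $[0,1]$. Thus $S(s,t)=(G(s,t),0)$ is a nonexpansive self-mapping of $C=[0,1]^2$. Let $u=(0,1)$.

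On $C$ we have

(a) $G_k(s,t)\le\min\{R_k,s+\delta_k\}$;

(b) $G_k(s,t)=s+\delta_k$ if $s\le R_k-\delta_k$ and $t\in[2\tau_k,3\tau_k]$;

(c) $G_k(s,t)\le s-\delta_k/\beta$ if $t\notin I_k$.

Properties (a) and (b) are immediate. For (c), put $Y=R_k-\delta_k-s\le R_k$. If $t\notin I_k$, then
$$G_k(s,t)\le s+\delta_k-\big[(|Y|^q+\tau_k^q)^{1/q}-Y\big].$$
The bracket is nonincreasing in $Y$, and both $R_k$ and $\tau_k$ are at most $\tau_k^\sigma$. By (7), the bracket is therefore at least
$$\frac{\tau_k^q}{q(R_k+\tau_k)^{q-1}}\ge\frac{\tau_k^{1+\sigma}}4\ge\frac{\tau_k^{1+r}}4=\frac{2\delta_k}\beta.$$
This proves (c). In particular, $G(s,t)\le s$ whenever $t$ lies in no $I_k$, and $S(0)=0$.

We first bound $x_n=(\xi_n,0)$ from above. We have
$$\xi_{n+1}=\beta G(\xi_n,0)+(1-\beta)G((1-\alpha_n)\xi_n,\alpha_n).$$
Put $m_n=L\alpha_n^{r+1}$. By (6), there is $n_0$, independent of $L$, such that $(1-\gamma_n)m_n\le m_{n+1}$ for $n\ge n_0$. Choose $L\ge1$ with $\xi_{n_0}\le m_{n_0}$, and suppose that $\xi_n\le m_n$ for some $n\ge n_0$.

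If $\alpha_n$ lies in no $I_k$, then $\xi_{n+1}\le(1-\gamma_n)\xi_n\le m_{n+1}$.

If $\alpha_n\in I_k$, then $m_n\ge8\delta_k/\beta$, so $m_n-\delta_k/\beta\ge R_{k+1}$. Using (c) for the indices $j\le k$ and (a) for $j>k$, we get $G(\xi_n,0)\le m_n-\delta_k/\beta$. Using (a) for $j=k$ and (c) for $j\ne k$, we get $G((1-\alpha_n)\xi_n,\alpha_n)\le(1-\alpha_n)m_n+\delta_k$. Therefore
$$\xi_{n+1}\le(1-\gamma_n)m_n-\beta\delta_k\le m_{n+1}.$$
By induction, $\xi_n\le m_n$ for all $n\ge n_0$. Thus $p=0$ and $b\ge r+1$.

Next we bound $z_n=(s_n,0)$ from below along a subsequence. The indices $n$ with $\alpha_n\in[2\tau_k,3\tau_k]$ form a block of $N_k\asymp\tau_k^{-1/\theta}$ consecutive integers. Suppose that $s_n\le R_k/4$ throughout this block. Then (b) gives
$$s_{n+1}\ge(1-\alpha_n)s_n+\delta_k\ge s_n+\delta_k/4$$
on the block, so its last term is at least $(N_k-1)\tau_kR_k/4$. This is impossible for large $k$, because $N_k\tau_k\to\infty$. Hence every sufficiently late block contains an index with
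$$s_n>R_k/4\ge\frac\beta{32}(\alpha_n/3)^r.$$
Thus $a\le r$. By Step 4, $(a,b)=(r,r+1)$.

**Step 7.** *Every point of $\mathcal R_q$ occurs.*

Let $a,b\in[\sigma,\infty)$ satisfy $a-1/q\le b\le a+1$. Take the product of the example in Step 5 with $r=b+1/q$ and the example in Step 6 with $r=a$. The product mapping is nonexpansive in $\ell_q^5$, and both processes act on the two factors separately. Their orders are
$$\big(\min\{b+1/q,a\},\ \min\{b,a+1\}\big)=(a,b).$$

For $0\le c<\sigma$, take $C=[0,1]$, $u=1$ and $Ss=s-\psi(s)$. Here $\psi(s)=cs^{1/c}$ if $c>0$, and $\psi(s)=e^{-1/s}$, $\psi(0)=0$, if $c=0$. Since $0\le\psi'\le1$, the mapping $S$ is nonexpansive, with $Fix(S)=\{0\}$. The path satisfies $(1-t)\psi(w(t))=t(1-w(t))$, so $\psi(w(t))\sim t$. Hence $\zeta(t)\asymp t^c$ if $c>0$, and $\zeta(t)\asymp1/\log(1/t)$ if $c=0$. Step 2 gives $a=b=c$.

Finally, $S\equiv0$ on $[0,1]$ with $u=1$ gives $(\infty,\infty)$. These one-dimensional examples embed in $\ell_q^5$. □

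The mapping in Step 6 slows Halpern's iteration only along a subsequence, which is enough to determine the order. The next example gives two-sided estimates for all large $n$, in both directions, with the parameters of [7].

**Example 3.2.** Let $q=2$, $\alpha_n=(n+1)^{-1/2}$ and $\beta=1/3$. Take $C$, $u$, the initial points and $S$ as in Step 5 with $r=1$. Steps 3 and 5 give
$$\|h_n\|\asymp\|z_n\|\asymp n^{-1/2},\qquad\|x_n\|\asymp n^{-1/4}.$$

Now replace $g$ in (11) by $g(v,t)=\frac14(\min\{t,v-t/5\})_+$. The same estimate shows that $S$ is nonexpansive. The second coordinate of $x_n$ is $\alpha_{n-1}/6$, so $g$ eventually vanishes on both branches of (4). Thus $p=0$ and $\|x_n\|\asymp\alpha_n$.

The second coordinate of $z_n$ is $\alpha_{n-1}/4$, so its first coordinate satisfies
$$s_{n+1}^2=(1-\alpha_n)^2s_n^2+g_n^2,\qquad g_n\sim\alpha_n/80.$$
Lemma 2.4 gives $s_n^2=O(\alpha_n)$. For small $\varepsilon>0$ and large $n$, the inequality $s_n^2\ge\varepsilon\alpha_n$ propagates by induction. The two rates are now interchanged:
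$$\|h_n\|\asymp\|z_n\|\asymp n^{-1/4},\qquad\|x_n\|\asymp n^{-1/2}.$$

We next show that the threshold $\sigma$ is dictated by the geometry of the space. Fix $\alpha,\beta\in(0,1)$ and put $\gamma=(1-\beta)\alpha$. With these constant parameters, (4) is the Picard iteration of a $(1-\gamma)$-contraction. The same is true of (2) with the matched weight $\gamma$. Their limits $\bar x=\bar x(\alpha)$ and $\bar z$ are determined by
$$\bar x=\beta S\bar x+(1-\beta)S\bar y,\qquad\bar y=\alpha u+(1-\alpha)\bar x,\qquad\bar z=S(\gamma u+(1-\gamma)\bar z).$$
Let $\Delta_X(\alpha,\beta)$ be the least constant such that
$$\|\bar x-\bar z\|\le\Delta_X(\alpha,\beta)\,\|u-\bar x\|$$
for every closed convex $C\subset X$, every $u\in C$ and every nonexpansive $S:C\to C$ with a fixed point.

**Theorem 3.3.** *Let $X$ be a real Banach space with $\dim X\ge2$, and let $\alpha,\beta\in(0,1)$. If $\tau_*$ is the unique positive solution of $\rho_{X,\beta}(\tau)=\gamma/(1-\gamma)$, then*
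$$\Delta_X(\alpha,\beta)=\frac{\alpha}{(1-\gamma)\tau_*}. \tag{12}$$
*For fixed $\beta$ and $\alpha\to0^+$, the following hold:*

(i) *$\Delta_X(\alpha,\beta)\to0$ if and only if $X$ is uniformly smooth;*

(ii) *for $1<q\le2$, $\Delta_X(\alpha,\beta)=O(\alpha^{1-1/q})$ if and only if $X$ is $q$-uniformly smooth;*

(iii) *if $X$ is a Hilbert space, then $\Delta_X(\alpha,\beta)=\sqrt{\beta\alpha/(2-\gamma)}$ for all sufficiently small $\alpha$.*

*Proof.* By convexity and Lemma 2.5, $\rho_{X,\beta}$ is an increasing bijection of $[0,\infty)$, so $\tau_*$ is well defined.

**Step 1.** *The upper bound in (12).*

Put $r=\|\bar z-\bar x\|$ and $L=\|u-\bar x\|$. If $L=0$, then $Su=u$ and $r=0$. We may therefore assume that $r,L>0$. Put $e=(\bar z-\bar x)/r$, $v=(u-\bar x)/L$ and $w=\gamma u+(1-\gamma)\bar z$. Then
$$w-\bar x=(1-\gamma)re+(1-\beta)\alpha Lv,\qquad w-\bar y=(1-\gamma)re-\beta\alpha Lv.$$
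Since $\bar z=Sw$, nonexpansiveness gives
$$r\le\beta\|w-\bar x\|+(1-\beta)\|w-\bar y\|\le(1-\gamma)r\Big[1+\rho_{X,\beta}\Big(\frac{\alpha L}{(1-\gamma)r}\Big)\Big].$$
Thus $\alpha L/((1-\gamma)r)\ge\tau_*$, as required.

**Step 2.** *The lower bound in (12).*

Let $0<r_0<\alpha/((1-\gamma)\tau_*)$. By the definition of $\tau_*$, there are unit vectors $e,v$ for which
$$\Phi(r)=\beta\|(1-\gamma)re+\gamma v\|+(1-\beta)\|(1-\gamma)re-\beta\alpha v\|-r$$
is positive at $r_0$. Since $\Phi(r)\le1-\gamma r$, there is $r>r_0$ with $\Phi(r)=0$. Put $C=X$, $u=v$, $w=(1-\gamma)re+\gamma v$ and
$$S\xi=\max\{-1,\ r-\|\xi-w\|\}\,e.$$
The mapping $S$ is nonexpansive. It maps the segment from $-e$ to $re$ into itself, so it has a fixed point. From $Sw=re$ we obtain $\bar z=re$.

The numbers $r-\|w\|$ and $r-\|w-\alpha v\|$ differ by at most $\alpha$. Their mean with weights $\beta$ and $1-\beta$ is $-\Phi(r)=0$, so both exceed $-1$. Hence $\beta S(0)+(1-\beta)S(\alpha v)=0$, which means that $\bar x=0$. Therefore $\|u-\bar x\|=1$ and $\|\bar x-\bar z\|=r>r_0$. This proves (12).

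**Step 3.** *Assertions (i)–(iii).*

As $\alpha\downarrow0$, the number $\tau_*$ decreases continuously to $0$, and
$$\rho_{X,\beta}(\tau_*)\asymp\alpha,\qquad\Delta_X(\alpha,\beta)=\frac{\rho_{X,\beta}(\tau_*)}{(1-\beta)\tau_*}.$$
Thus $\Delta_X\to0$ if and only if $\rho_{X,\beta}(\tau)=o(\tau)$. Likewise, $\Delta_X=O(\alpha^{1-1/q})$ if and only if $\rho_{X,\beta}(\tau)=O(\tau^q)$. Lemma 2.5 now gives (i) and (ii).

In a Hilbert space, concavity of the square root gives
$$\rho_{X,\beta}(\tau)\le\sqrt{1+\beta(1-\beta)\tau^2}-1.$$
For $\tau\le2$, equality is attained by unit vectors with $\langle e,v\rangle=(2\beta-1)\tau/2$, because the two norms in the definition are then equal. For small $\alpha$ we get $(1-\gamma)^2\tau_*^2=\alpha(2-\gamma)/\beta$, and (iii) follows from (12). □

Without smoothness, the two processes can select different fixed points even when the anchor weights vanish.

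**Example 3.4.** Give $\mathbb R^2$ the maximum norm, and let
$$C=[0,1]^2,\qquad u=(0,1),\qquad S(s,t)=(\max\{s,t\},s).$$
Then $S$ is nonexpansive and $Fix(S)$ is the diagonal of $C$. Substitution shows that
$$\bar x(\alpha)=\frac{(1,1-\gamma)}{2-\beta-\gamma},\qquad\zeta(t)=\frac{(1,1-t)}{2-t}.$$
Under (P),
$$\|x_{n+1}-\bar x(\alpha_{n+1})\|\le(1-\gamma_n)\|x_n-\bar x(\alpha_n)\|+O(\alpha_n-\alpha_{n+1}).$$
A similar estimate holds for $\|z_n^\lambda-\zeta(\lambda\alpha_n)\|$. By Lemma 2.3, Halpern's iteration with weights $\lambda\alpha_n$ converges to $(\frac12,\frac12)$ for every $\lambda\in(0,1]$. The process (4) converges to $(\frac1{2-\beta},\frac1{2-\beta})$.

## 4. Consequences

We first compare (4) with the Halpern iterates themselves. Put
$$\mathcal R_q'=\{(c,c):0\le c<\sigma\}\ \cup\ \{(a,b):\sigma\le a<1,\ \sigma\le b\le a+1\}\ \cup\ \big(\{1\}\times[\sigma,\infty]\big).$$

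**Corollary 4.1.** *Under the assumptions of Theorem 3.1(i), suppose that $u\ne p$. Then $\operatorname{ord}\|h_n-p\|=\min\{a,1\}$, and the pair $(\operatorname{ord}\|h_n-p\|,b)$ belongs to $\mathcal R_q'$. Every point of $\mathcal R'_q$ occurs in $\ell_q^5$.*

*Proof.* We have $h_{n+1}-p=\alpha_n(u-p)+(1-\alpha_n)(z_n-p)$ and $\|z_n-p\|\le\|h_n-p\|$. These show that $\operatorname{ord}\|h_n-p\|$ lies between $\min\{a,1\}$ and $a$. They also give
$$\alpha_n\|u-p\|\le\|h_{n+1}-p\|+\|h_n-p\|,$$
so this order is at most $1$. Finally, $\mathcal R_q'$ is the image of $\mathcal R_q$ under $(a,b)\mapsto(\min\{a,1\},b)$. □

The same description applies to the algorithms compared in [7]. Recall that $A$ is $\nu$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in C$. We write $\Omega[VI(C,A)]$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

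**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, $A:C\to H$ be $\nu$-inverse strongly monotone, and $f:C\to C$ be a $k$-contraction. Suppose that $F=Fix(S)\cap\Omega[VI(C,A)]\ne\emptyset$, and let $x^*$ be the fixed point of $P_Ff$. Assume (P), and generate $\{h_n\}$ by (3) and $\{x_n\}$ by (5), with $B=A$ and $s_n=t_n=\eta\in(0,2\nu)$.*

*If $f(x^*)\ne x^*$, then*
$$\big(\operatorname{ord}\|h_n-x^*\|,\ \operatorname{ord}\|x_n-x^*\|\big)\in\mathcal R_2',$$
*and every point of $\mathcal R_2'$ occurs for some such data in $\mathbb R^5$. If $f(x^*)=x^*$, then both orders are infinite.*

*Proof.* Put $P=P_C(I-\eta A)$ and $T=SP$. The mapping $P$ is averaged and $Fix(P)=\Omega[VI(C,A)]$; see [19]. If $Tx=x$, then $\|x-x^*\|\le\|Px-x^*\|$. Since $P$ is averaged, this forces $Px=x$, and hence $Sx=x$. Thus $Fix(T)=F$.

Following Suzuki [20], we compare with the constant anchor $u=f(x^*)$, for which $P_Fu=x^*$. Let $\{h_n'\}$ and $\{x_n'\}$ be generated by (1) and (4) for $T$ and $u$. Then $d_n=\|x_n-x_n'\|$ satisfies
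$$d_{n+1}\le(1-\gamma_n)d_n+k\gamma_n\|x_n-x^*\|\le(1-(1-k)\gamma_n)d_n+k\gamma_n\|x_n'-x^*\|.$$
By Lemma 2.4, if either $\|x_n-x^*\|$ or $\|x'_n-x^*\|$ is $O(\alpha_n^\mu)$, then so is $d_n$. The two errors therefore have the same order. The same argument applies to $h_n$ and $h_n'$, with $\alpha_n$ in place of $\gamma_n$.

If $u\ne x^*$, apply Corollary 4.1. Its examples correspond to $A=0$ and constant $f$. If $u=x^*$, each step multiplies $\|x'_n-x^*\|$ and $\|h'_n-x^*\|$ by at most $1-\gamma_n$, so both have infinite order. □

For piecewise affine mappings, (4) neither gains nor loses any order against (2). Here *piecewise affine* means that $\mathbb R^d$ is covered by finitely many polyhedra with nonempty interior, on each of which $S$ is affine.

**Theorem 4.3.** *Assume (P), and let $S$ be a piecewise affine nonexpansive self-mapping of Euclidean $\mathbb R^d$ with a fixed point. In the notation of Theorem 3.1, $(a,b)=(\infty,\infty)$ if $S(p+t(u-p))=p$ for all small $t>0$. Otherwise $(a,b)=(1,1)$.*

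*Proof.* We use a rationality argument familiar from discounted dynamic programming [21]. The fixed point $\bar x(\alpha)$ depends continuously on $\alpha\in(0,1)$, and $\|\bar x(\alpha)-p\|\le\|u-p\|$.

Let $L_1,L_2$ be the linear parts of $S$ on pieces containing $\bar x$ and $\bar y$. Then $\|L_i\|\le1$, and $\bar x(\alpha)$ solves a linear system with the invertible matrix
$$I-\beta L_1-(1-\beta)(1-\alpha)L_2$$
and with a right-hand side affine in $\alpha$. Thus, at each $\alpha$, the point $\bar x(\alpha)$ is the value of one of finitely many rational functions. Distinct rational functions agree at only finitely many points. By continuity, $\bar x$ is a single rational function on some interval $(0,\varepsilon)$. Being bounded, it is Lipschitz near $0$. Hence
$$\|x_{n+1}-\bar x(\alpha_{n+1})\|\le(1-\gamma_n)\|x_n-\bar x(\alpha_n)\|+O(\alpha_n^2).$$
Lemma 2.4 gives $x_n=\bar x(0^+)+O(\alpha_n)$, so $b\ge1$. The same argument with $\beta=0$ gives $a\ge1$.

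For small $t$ we have $\omega(t)=ct$ with $c\ge0$. If $c>0$, then (9) and (10) give $b\le1$ and $a\le1$. If $c=0$, then (10) and Lemma 2.4 give $a=\infty$, and so $b=\infty$. □

**Remark 4.4.** These results explain [7, Example 3.7]. There $Tx=\max\{x,1/2\}$ on $[0,1]$, $f(x)=3x/5$ and $x^*=1/2$. The mapping $T$ is constant on the segment from $x^*$ to $f(x^*)$, so $(a,b)=(\infty,\infty)$ for the anchor $f(x^*)$. The slow decay of $\|h_n-x^*\|$ comes from the anchor term added last in (3). Indeed, starting from $h_1=1$, one finds $h_n<1/2$ for all $n\ge4$, so $Th_n=x^*$ exactly from then on. The S-iterates starting from $x_1=1$ remain strictly above $x^*$.

Our last result needs neither (P) nor any condition on the variation of the parameters.

**Theorem 4.5.** *Let $C$ be a convex subset of a uniformly smooth Banach space, let $U_n,V_n:C\to C$ be nonexpansive, and let $f:C\to C$ be a $k$-contraction. Let $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\gamma_n=\infty$. Put $T_n=\beta_nU_n+(1-\beta_n)V_n$, and let*
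$$\begin{aligned}x_{n+1}&=\beta_nU_nx_n+(1-\beta_n)V_n\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\\ z_{n+1}&=T_n\big(\gamma_nf(z_n)+(1-\gamma_n)z_n\big).\end{aligned}$$
*If $\{x_n\}$ is bounded, then $\|x_n-z_n\|\to0$.*

*Proof.* Put $e_n=\|x_n-z_n\|$ and $v_n=f(x_n)-x_n$, and choose $M>0$ with $\|v_n\|\le M$ for all $n$. Let
$$d_n=\gamma_n(f(x_n)-f(z_n))+(1-\gamma_n)(x_n-z_n).$$
Then $\|d_n\|\le(1-(1-k)\gamma_n)e_n$ and
$$e_{n+1}\le\beta_n\|d_n-(1-\beta_n)\alpha_nv_n\|+(1-\beta_n)\|d_n+\beta_n\alpha_nv_n\|.$$
Fix $r>0$ and put $D=\max\{\|d_n\|,r\}$. The right-hand side is convex in $d_n$, so it is bounded by its supremum over the sphere of radius $D$. By Lemma 2.5 and the monotonicity of $\rho_X(\tau)/\tau$,
$$e_{n+1}\le D+2(1-\beta_n)\,r\,\rho_X(\alpha_nM/r)=D+o(\gamma_n).$$
Therefore
$$(e_{n+1}-r)_+\le(1-(1-k)\gamma_n)(e_n-r)_++o(\gamma_n).$$
Lemma 2.3 gives $\limsup e_n\le r$, and $r$ is arbitrary. □

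The algorithm (5) is the case $U_n=SP_C(I-s_nA)$, $V_n=SP_C(I-t_nB)$. Whenever these mappings are nonexpansive, $\{x_n\}$ is bounded, $\alpha_n\to0$ and $\sum\gamma_n=\infty$, it is thus asymptotically equivalent to a one-point viscosity iteration with weights $\gamma_n$.

## 5. Conclusion

Under condition (P), we have determined every possible pair of convergence orders of Halpern's iteration and the S-iteration process of Halpern-type, both in Hilbert spaces and over the class of $q$-uniformly smooth spaces. Neither process is faster in general. For piecewise affine mappings of Euclidean space, their orders agree once $S$ is applied to the Halpern iterate. For constant parameters and matched weights, the worst-case distance between their limits is given exactly by a modulus of smoothness, and in the maximum norm they can select different fixed points. The restriction $\theta\le2/3$ is used in estimate (8). We do not determine the set of pairs for $2/3<\theta\le1$.
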